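# A SHORT LEXICOGRAPHIC PROOF OF THE ARIMA–KIM–KOJIMA THEOREM ON COMPLETELY POSITIVE REFORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic optimization over a closed, possibly nonconvex cone, with one normalizing equality and finitely many homogeneous quadratic equalities. Arima, Kim and Kojima proved that the feasible region of the completely positive relaxation is the closed convex hull of the lifted feasible points. Their assumptions are copositivity of the normalizing form, a hierarchy of copositivity for the other constraints, and a condition on unbounded directions. We give a short proof of their full theorem under the same assumptions. The hierarchy is read as a single inequality in the lexicographic order, so that all constraints are treated at once. The proof needs no induction over the levels of the hierarchy and no theory of faces. It quotes only Carathéodory's theorem.

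**Key words.** Completely positive programming, quadratic optimization, hierarchy of copositivity, lexicographic order.

**AMS subject classifications.** 90C20, 90C25, 90C26

## 1. Introduction.

A nonconvex quadratic optimization problem (QOP) becomes a convex problem when the matrix $xx^T$ is replaced by a variable in a completely positive cone. Burer [2] showed that this completely positive programming (CPP) relaxation is exact for a large class of QOPs with linear and binary constraints. Eichfelder and Povh [4], with the correction [3], allowed an additional set constraint under further assumptions. Arima, Kim and Kojima [1] extended these results to quadratic equalities that form a hierarchy of copositivity. This means that each constraint function is nonnegative wherever the preceding constraints hold. Their main result, Theorem 3.5 of [1], identifies three convex sets. Its proof consists of four inclusions. One is proved by induction over the hierarchy, and another by a subsequence argument that separates bounded from unbounded rank-one factors.

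Among related works, Peña, Vera and Zuluaga [9] treated polynomial problems under similar conditions. The simplest approach known to us is that of Kim, Kojima and Toh [7], of which Gabl [5] gives a streamlined account. There one shows that the hierarchy produces a chain of faces, that the last face is generated by its rank-one elements, and that a slice of this face splits into a convex hull and a cone. This yields one of the two equalities in the theorem of [1]. The equality involving the closed convex hull requires a further argument.

The purpose of this paper is to prove the whole theorem more simply. The hierarchy says exactly that the vector of constraint values is lexicographically nonnegative, and such vectors sum to zero only if all of them vanish. Hence a problem with many levels can be treated just like a problem with one. The induction of [1] and the facial lemmas of [5, 7] are no longer needed. Two short limit arguments finish the proof.

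Most of the ingredients are known. Splitting a rank-one decomposition into normalized terms and directions is due to Burer [2], and comparing the three sets in a cycle follows the treatment of linear constraints in [2, 4]. The two limit arguments are the standard ones for recession directions [10, Section 8] and for the closedness of completely positive cones (cf. [4]). The link between faces and the lexicographic order goes back to Martínez-Legaz [8]; see also [6, 11]. Our contribution is to apply this order directly to the conditions of [1]. The auxiliary matrix (4.2) then lets us treat both forms of the hierarchy in [1] without assuming feasibility.

Section 2 fixes the notation and the problem. Section 3 states the conditions and the theorem, and Section 4 contains the proof. Two examples are given in Section 5, and Section 6 compares the proof with the earlier ones.

## 2. Preliminaries.

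### 2.1. Notation and symbols.

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with $A\bullet X=\operatorname{tr}(AX)$. Throughout, $\mathbb K\subset\mathbb R^n$ is a nonempty closed set such that $tx\in\mathbb K$ for all $x\in\mathbb K$ and $t\ge0$. It need not be convex. The associated completely positive cone is the convex cone

$$
\mathbb C^*_{\mathbb K}=\Big\{\sum_{i=1}^r x_ix_i^T:\ r\ge1,\ x_1,\dots,x_r\in\mathbb K\Big\}.
$$

We write conv for the convex hull and cl for the closure. The convex hull of a cone is the set of finite sums of its elements.

Carathéodory's theorem [10, Theorem 17.1] states that, for $S\subset\mathbb S^n$, every point of $\operatorname{conv}S$ is a convex combination of $N=\dim\mathbb S^n+1$ points of $S$. Thus $\operatorname{conv}S$ is a continuous image of the product of a simplex and $S^N$. In particular, it is compact whenever $S$ is.

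For $v\in\mathbb R^p$, we write $v\succeq0$ if $v=0$ or the first nonzero entry of $v$ is positive. This property is preserved by sums and by nonnegative multiples. Moreover,

$$
v_1,\dots,v_r\succeq0\ \text{ and }\ v_1+\dots+v_r=0\quad\Longrightarrow\quad v_1=\dots=v_r=0. \tag{2.1}
$$

Otherwise the sum would be positive in the first coordinate in which some $v_i$ is nonzero.

### 2.2. The QOP and its CPP relaxation.

Fix $\rho>0$ and $Q,H_0,H_1,\dots,H_p\in\mathbb S^n$. For $\ell=0,1,\dots,p$, define

$$
\begin{aligned}
\widetilde G_\ell&=\{xx^T:\ x\in\mathbb K,\ H_0\bullet xx^T=\rho,\ H_k\bullet xx^T=0\ (1\le k\le\ell)\},\\
\widetilde L_\ell&=\{xx^T:\ x\in\mathbb K,\ H_0\bullet xx^T=0,\ H_k\bullet xx^T=0\ (1\le k\le\ell)\},\\
\widehat G_\ell&=\{X\in\mathbb C^*_{\mathbb K}:\ H_0\bullet X=\rho,\ H_k\bullet X=0\ (1\le k\le\ell)\}.
\end{aligned}
$$

The QOP minimizes $Q\bullet X$ over $\widetilde G_p$, and its CPP relaxation minimizes $Q\bullet X$ over $\widehat G_p$. The set $\widetilde L_p$ is a cone, and $\widehat G_p$ is a convex set containing $\widetilde G_p$. We allow $\widetilde G_p$ and $\widehat G_p$ to be empty.

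## 3. Main results.

### 3.1. The hierarchy as one inequality.

The following conditions, with their labels, are those of [1].

- $(\mathrm A)'$ $H_0\ne O$, and $H_0\bullet xx^T\ge0$ for all $x\in\mathbb K$.
- $(\widetilde{\mathrm B})$ $H_\ell\bullet X\ge0$ for all $X\in\widetilde G_{\ell-1}$ and $\ell=1,\dots,p$.
- $(\widetilde{\mathrm C})$ $H_\ell\bullet X\ge0$ for all $X\in\widetilde L_{\ell-1}$ and $\ell=1,\dots,p$.
- $(\widehat{\mathrm B})$ $H_\ell\bullet X\ge0$ for all $X\in\widehat G_{\ell-1}$ and $\ell=1,\dots,p$.
- $(\mathrm D)$ For each nonzero $D\in\widetilde L_p$, there are $\mu^s\ge0$ and $U^s\in\widetilde G_p$ $(s=1,2,\dots)$ with $\|U^s\|\to\infty$, $\mu^s\to0$ and $\mu^sU^s\to D$.

Collect the homogeneous constraints in the linear map

$$
h(X)=(H_1\bullet X,\dots,H_p\bullet X).
$$

Each of the three middle conditions says, for $X$ in the corresponding set of level $0$, that the $\ell$th entry of $h(X)$ is nonnegative if the earlier entries vanish. Therefore

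$$
(\widetilde{\mathrm B}),\ (\widetilde{\mathrm C}),\ (\widehat{\mathrm B})\quad\text{state that }h\succeq0\text{ on}\quad\widetilde G_0,\ \widetilde L_0,\ \widehat G_0,\quad\text{respectively.} \tag{3.1}
$$

The sets of levels $1,\dots,p-1$ play no further role.

### 3.2. The theorem.

**Lemma 3.1.**

(i) *Assume $(\mathrm A)'$, and either $(\widehat{\mathrm B})$ or both $(\widetilde{\mathrm B})$ and $(\widetilde{\mathrm C})$. Then $\widehat G_p\subset\operatorname{conv}\widetilde G_p+\operatorname{conv}\widetilde L_p$.*

(ii) *Assume $(\mathrm D)$. Then $\operatorname{conv}\widetilde G_p+\operatorname{conv}\widetilde L_p\subset\operatorname{cl}\operatorname{conv}\widetilde G_p$.*

(iii) *$\operatorname{cl}\operatorname{conv}\widetilde G_p\subset\widehat G_p$.*

The lemma is proved in Section 4.

**Theorem 3.2** (Arima, Kim and Kojima [1, Theorem 3.5]). *Assume $(\mathrm A)'$, $(\mathrm D)$, and either $(\widehat{\mathrm B})$ or both $(\widetilde{\mathrm B})$ and $(\widetilde{\mathrm C})$. Then*

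$$
\operatorname{cl}\operatorname{conv}\widetilde G_p=\operatorname{conv}\widetilde G_p+\operatorname{conv}\widetilde L_p=\widehat G_p. \tag{3.2}
$$

*If in addition $\widetilde G_p$ is bounded, then $\widetilde L_p=\{O\}$ and $\operatorname{conv}\widetilde G_p=\widehat G_p$.*

*Proof.* The three inclusions of Lemma 3.1 form a cycle, which gives (3.2). If $\widetilde G_p$ is bounded, it contains no sequence as in $(\mathrm D)$. Hence $\widetilde L_p=\{O\}$, and (3.2) gives $\operatorname{conv}\widetilde G_p=\widehat G_p$. ∎

A linear function has the same infimum over a set as over its closed convex hull. Under the assumptions of the theorem, the QOP and its relaxation therefore have the same optimal value for every $Q$.

## 4. Proofs.

*Proof of* (i). Let $X\in\widehat G_p$. Write $X=\sum_{i=1}^rX_i$ with $X_i=x_ix_i^T$ and $x_i\in\mathbb K$, and put $\lambda_i=(H_0\bullet X_i)/\rho$. The $\lambda_i$ sum to $1$, and they are nonnegative by $(\mathrm A)'$. Since $\mathbb K$ is a cone,

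$$
X_i/\lambda_i\in\widetilde G_0\ \text{ if }\lambda_i>0,\qquad X_i\in\widetilde L_0\ \text{ if }\lambda_i=0. \tag{4.1}
$$

We have $h(X_i)\succeq0$ for every $i$. Under $(\widetilde{\mathrm B})$ and $(\widetilde{\mathrm C})$, this follows from (3.1) and (4.1). Under $(\widehat{\mathrm B})$, it follows from (3.1) applied to

$$
Z_i=X_i+(1-\lambda_i)X, \tag{4.2}
$$

because $Z_i\in\mathbb C^*_{\mathbb K}$, $H_0\bullet Z_i=\rho$ and $h(Z_i)=h(X_i)$.

Since $\sum_ih(X_i)=h(X)=0$, (2.1) gives $h(X_i)=0$ for every $i$. So (4.1) holds with $\widetilde G_p$ and $\widetilde L_p$ in place of $\widetilde G_0$ and $\widetilde L_0$, and

$$
X=\sum_{\lambda_i>0}\lambda_i\,(X_i/\lambda_i)+\sum_{\lambda_i=0}X_i\ \in\ \operatorname{conv}\widetilde G_p+\operatorname{conv}\widetilde L_p.\qquad∎
$$

*Proof of* (ii). Let $F=\operatorname{cl}\operatorname{conv}\widetilde G_p$, $Y\in F$ and $O\ne D\in\widetilde L_p$. Take $\mu^s$ and $U^s$ from $(\mathrm D)$. Since $F$ is closed and convex, and $0\le\mu^s\le1$ for large $s$,

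$$
Y+D=\lim_{s\to\infty}\big((1-\mu^s)Y+\mu^sU^s\big)\in F.
$$

Thus $F+\widetilde L_p\subset F$. Adding elements of $\widetilde L_p$ one at a time gives $F+\operatorname{conv}\widetilde L_p\subset F$, which implies (ii). ∎

*Proof of* (iii). As $\widehat G_p$ is convex and contains $\widetilde G_p$, it suffices to show that it is closed. For this it is enough that $\mathbb C^*_{\mathbb K}$ be closed. For $t>0$, the set

$$
B_t=\operatorname{conv}\{xx^T:\ x\in\mathbb K,\ \|x\|^2\le t\}\subset\mathbb C^*_{\mathbb K}
$$

is compact by Section 2.1, and it contains $O$. Let $O\neq X\in\mathbb C^*_{\mathbb K}$ have trace $\tau\le t$, and write $X=\sum_ix_ix_i^T$ with $0\ne x_i\in\mathbb K$. Then $\tau=\sum_i\|x_i\|^2$, so

$$
X=\sum_i\frac{\|x_i\|^2}{\tau}\Big(\frac{\tau}{\|x_i\|^2}\,x_ix_i^T\Big)\in B_t.
$$

A convergent sequence in $\mathbb C^*_{\mathbb K}$ has bounded trace. It therefore lies in some $B_t$, and so does its limit. ∎

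## 5. Examples.

The two examples below explain the form of the proof. They are not needed for its validity.

### 5.1. A hierarchy that is not a weighted sum.

Let $\mathbb K=\mathbb R^3$, $\rho=1$, $p=2$, and

$$
H_0\bullet xx^T=x_1^2,\qquad h(xx^T)=(x_2^2,\ x_3^2-x_1x_2).
$$

Then $h(xx^T)\succeq0$ for every $x$, with equality exactly when $x_2=x_3=0$. In particular $\widetilde L_2=\{O\}$, so Theorem 3.2 applies and gives $\widehat G_2=\{\operatorname{diag}(1,0,0)\}$.

A combination $ax_2^2+b(x_3^2-x_1x_2)$ is nonnegative on $\mathbb K$ only if $b=0$, as the points $(t,1,0)$, $t\in\mathbb R$, show. Its vanishing then fails to force $x_3=0$. Hence the lexicographic order in the proof of (i) cannot be replaced by a weighted sum of the constraints.

### 5.2. An infeasible problem.

In [1], the two forms of the hierarchy are presented as equivalent. Under $(\mathrm A)'$, this is correct when $\widehat G_p\neq\emptyset$. Indeed, $(\widetilde{\mathrm B})$ and $(\widetilde{\mathrm C})$ give $h(xx^T)\succeq0$ for all $x\in\mathbb K$, and $(\widehat{\mathrm B})$ follows by summation. Conversely, if $X\in\widehat G_p$, then $\widehat G_0$ contains both $\widetilde G_0$ and $X+\widetilde L_0$. Since $h(X)=0$, $(\widehat{\mathrm B})$ gives $(\widetilde{\mathrm B})$ and $(\widetilde{\mathrm C})$.

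Without feasibility, the converse can fail. Let $\mathbb K=\mathbb R^2_+$, $\rho=1$, $p=2$, and

$$
H_0=H_1=\operatorname{diag}(1,0),\qquad H_2=\operatorname{diag}(0,-1).
$$

On $\widehat G_0$ we have $h(X)=(1,-X_{22})\succeq0$, and $\widetilde L_2=\{O\}$. Thus $(\mathrm A)'$, $(\widehat{\mathrm B})$ and $(\mathrm D)$ hold. However, $h$ takes the value $(0,-1)$ at $\operatorname{diag}(0,1)\in\widetilde L_0$, so $(\widetilde{\mathrm C})$ fails. The proof in Section 4 covers such cases, because (4.2) uses $(\widehat{\mathrm B})$ directly.

## 6. Concluding remarks.

We have proved Theorem 3.5 of [1] for every closed cone $\mathbb K$ and under either of its two sets of assumptions. The feasible region may be unbounded or empty. The table shows where the argument is simpler than the earlier ones.

| Step | Arima, Kim and Kojima [1] | Facial approach [5, 7] | This paper |
|---|---|---|---|
| The rank-one terms satisfy the homogeneous constraints | Induction over the levels, with a convex hull description at each level | Each constraint exposes a face; a face of a face is a face; a face is generated by its rank-one elements | One application of (2.1) |
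| Adding directions preserves the closed convex hull | Simultaneous approximation of all directions, with renormalized weights | Replaced in [7] by a sign condition on the objective, to compare optimal values | A limit of two-point convex combinations |
| Limit points of the convex hull | Subsequences of factors, split into bounded and unbounded ones | Not needed to compare optimal values | Compactness of $B_t$ |

The hierarchy enters the proof only through (2.1) and (3.1). The same argument therefore applies if the lexicographic order is replaced by the order of any convex cone $P\subset\mathbb R^p$ with $P\cap(-P)=\{0\}$, provided that $h$ maps $\widehat G_0$, or both $\widetilde G_0$ and $\widetilde L_0$, into $P$, and that $(\mathrm A)'$ and $(\mathrm D)$ hold.

## REFERENCES

[1] N. Arima, S. Kim and M. Kojima. A quadratically constrained quadratic optimization model for completely positive cone programming. *SIAM J. Optim.*, 23 (2013), pp. 2320–2340.

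[2] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120 (2009), pp. 479–495.

[3] P. J. C. Dickinson, G. Eichfelder and J. Povh. Erratum to: On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. *Optim. Lett.*, 7 (2013), pp. 1387–1397.

[4] G. Eichfelder and J. Povh. On the set-semidefinite representation of nonconvex quadratic programs over arbitrary feasible sets. *Optim. Lett.*, 7 (2013), pp. 1373–1386.

[5] M. Gabl. Sparse conic reformulation of structured QCQPs based on copositive optimization with applications in stochastic optimization. arXiv:2101.06219.

[6] V. V. Gorokhovik. Characterizations of faces of convex sets in infinite-dimensional vector spaces. arXiv:2506.08742.

[7] S. Kim, M. Kojima and K.-C. Toh. A geometrical analysis on convex conic reformulations of quadratic and polynomial optimization problems. *SIAM J. Optim.*, 30 (2020), pp. 1251–1273. Preprint version: arXiv:1901.02179.

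[8] J.-E. Martínez-Legaz. Lexicographical characterization of the faces of convex sets. *Acta Math. Vietnam.*, 22 (1997), pp. 207–211.

[9] J. Peña, J. C. Vera and L. F. Zuluaga. Completely positive reformulations for polynomial optimization. *Math. Program.*, 151 (2015), pp. 405–431.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, NJ, 1970.

[11] M. S. Scott. Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775.
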